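# Graph Learning with a Nearest Neighbor Approach: The Worst Case up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case cost of learning an unknown bi-directed graph by always moving to a closest unexplored edge. On graphs with $n$ vertices, Koenig and Smirnov placed the ratio of tour length to graph weight between $\Omega(\log n/\log\log n)$ and $\frac12\log_2 n+O(1)$. A later construction of Fritsch raises the lower bound to $\frac16\log_2 n-O(1)$. We prove that the worst-case ratio is
$$\tfrac14\left(\log_2 n-\log_2\log_2\log_2 n\right)\pm O(1),$$
and that it is $\frac14(\log_2 n-\log_2\log_2 n)\pm O(1)$ if all edges have length one. Trees attain both values. No tie-breaking rule, deterministic or randomized, lowers the leading constant.

## 1 Introduction

We analyze a greedy algorithm for the following problem of Koenig and Smirnov [7]. A bi-directed graph $G=(V,E)$ arises from a connected undirected graph $\Gamma$ with positive edge lengths when each edge is turned into two opposite directed edges of that length.

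**Definition 1 (On-Line Bi-Directed Chinese Postman Problem)** *A robot starts at a vertex $s$ of an unknown bi-directed graph. It must traverse every directed edge and come back to $s$. It remembers and recognizes what it has explored, and it sees the unexplored edges that leave a visited vertex. It learns where such an edge leads only by traversing it. In particular, traversing an edge does not identify the opposite edge.*

Our notation is as follows. Logarithms have base two, and $d$ denotes shortest-path distance. The total length of the directed edges is $weight(G)$, and $T=weight(G)/2$ is the total length of $\Gamma$. The words "tree," "leaf" and "degree" refer to $\Gamma$. A *junction* is a vertex of degree at least three. A vertex is *open* if some edge leaving it is unexplored.

Depth-first search solves the problem with a tour of length $2\,weight(G)$. The following strategy is nevertheless popular, because it adapts easily to changing graphs and to goal-directed search [7].

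**Definition 2 (The On-Line Nearest Neighbor Algorithm, OnNNA)** *While open vertices remain, walk along a shortest explored path to a nearest one, which may be the current vertex, and leave it by an unexplored edge. Then go back to $s$ along a shortest path. All ties are resolved arbitrarily.*

Koenig and Smirnov reduced OnNNA to the nearest neighbor rule for the traveling salesman problem. Rosenkrantz, Stearns, and Lewis [9] had shown that this rule is within a factor $\frac12\lceil\log n\rceil+\frac12$ of optimal on $n$ cities. This gives the upper bound $(\frac12\log n+O(1))\,weight(G)$ for OnNNA. Koenig and Smirnov also built trees with ratio $\Omega(\log n/\log\log n)$ and asked whether either bound is tight.

Later work on the traveling salesman rule settles the order of growth. Hurkens and Woeginger [5] and Hougardy and Wilde [4] gave logarithmic lower bounds on sparse graphs with edge lengths one. Fritsch [3] adapted the construction of [5] to weighted trees and obtained the ratio $\frac16\log n$. Attaching very short edges to his leaves and applying the reduction of [7] gives the ratio $\frac16\log n-O(1)$ for OnNNA.

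Pritchard [8] showed that the constant $\frac12$ of [9] is optimal. The upper bound for OnNNA therefore cannot be lowered by improving that approximation ratio. His graphs have $(1+o(1))n$ undirected edges, so they also implicitly give traveling salesman tours of length $(\frac14-o(1))\log n\cdot weight(G)$. They are not trees, which the lower-bound reduction of [7] requires. Recent work on exploring vertices rather than edges achieves a constant competitive ratio [2], but with a different algorithm. We know of no earlier improvement of the general upper bound for OnNNA.

## 2 Overview of the Results

**Definition 3 (The On-Line Problem)** *Let $L_{OnNNA}(s,G)$ be the greatest length of a tour that OnNNA can produce from $s$. Let $\rho(n)$ be the supremum of $L_{OnNNA}(s,G)/weight(G)$ over all graphs with at most $n$ vertices and all $s$. Define $\rho_1(n)$ in the same way for graphs with edge lengths one. Determine $\rho$ and $\rho_1$.*

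We solve this problem up to an additive constant. We also solve the version in which the number of junctions replaces the number of vertices.

| Class of graphs | Worst-case ratio |
|---|---|
| at most $n$ vertices | $\frac14(\log n-\log\log\log n)\pm O(1)$ |
| at most $n$ vertices, edge lengths one | $\frac14(\log n-\log\log n)\pm O(1)$ |
| at most $b$ junctions | $\frac14\log(b+1)\pm O(1)$ |

Thus we halve the leading constant of the known upper bound and identify the second-order term. The last row extends the linear bound of [7] for paths and stars to all graphs with boundedly many junctions.

As in [7], most of the work concerns an off-line problem.

**Definition 4 (The Off-Line Problem)** *A set $W\subseteq V$ of* targets *with $s\in W$ is given. The Off-Line Nearest Neighbor Algorithm (OffNNA) knows $G$. Beginning at $s$, it keeps moving along a shortest path to a nearest unvisited target, and finally goes back to $s$. Bound the greatest length $L_{OffNNA}(s,W,G)$ of such a tour.*

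Section 3 recalls the reduction between the two problems. Section 4 proves the off-line bounds, and Section 5 transfers them to OnNNA. One technical lemma is proved in the appendix.

## 3 Reducing OnNNA to OffNNA

The reduction in this section is due to Koenig and Smirnov [7, Theorems 1 and 2]. We include a proof because Section 5 uses its details. The *overhead* of an OnNNA tour is what remains when the first traversal of each edge is deleted. The length of the tour is $weight(G)$ plus the length of the overhead.

Since edge lengths are positive, OffNNA never passes through an unvisited target on its way to another one. We use this fact several times.

**Theorem 1** *(a) The overhead of every OnNNA tour is an OffNNA tour for some target set.*

*(b) If $G$ is a tree and $W$ contains no leaf, then every OffNNA tour for $W$ is the overhead of some OnNNA tour.*

**Proof:** On a shortest path in $G$ from the robot to the set of open vertices, only the last vertex is open. All edges of this path are therefore explored. So OnNNA may equivalently choose a nearest open vertex with respect to the true distance $d$.

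(a) A *phase* is a maximal run of first traversals. Initially, each vertex has equally many incoming and outgoing unexplored edges. A phase that begins in such a state can end only at its initial vertex. That vertex is then no longer open, and the balance is restored. Let $x_1=s,x_2,\dots$ be the initial vertices of the phases. After phase $t$, all $x_j$ with $j>t$ are open, and $x_{t+1}$ is a nearest open vertex to $x_t$. The overhead is thus an OffNNA tour for $\{x_1,x_2,\dots\}$.

(b) Let the given tour visit $x_1,x_2,\dots$. Cut the tree at the targets into edge-disjoint subtrees, called pieces. In phase $t$, the robot makes a Eulerian walk from $x_t$ through each unexplored piece that contains $x_t$.

After this phase, every $x_j$ with $j>t$ is open. Indeed, it is not a leaf, so it belongs to a piece on its far side from $s$, and that piece contains none of $x_1,\dots,x_t$. Moreover, a path from $x_t$ to any open vertex enters an unexplored piece at some $x_j$ with $j>t$. Hence $x_{t+1}$ is a nearest open vertex, and the next phase may begin there. ■

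## 4 The Complexity of OffNNA

We treat arbitrary graphs first, and then two classes with smaller bounds.

Fix an OffNNA tour that visits the targets in the order $x_1,\dots,x_r$. The *cost* of $x_t$ is $c(x_t)=d(x_t,x_{t+1})$ for $t<r$, and $c(x_r)=0$. Let $C$ be the sum of the costs. The tour has length at most $C+T$. By the greedy choice,
$$c(x)\le d(x,y)\quad\text{whenever target } x \text{ is visited before target } y.\tag{1}$$

Put $p_1=x_r$. List the other targets as $p_2,\dots,p_r$ in order of non-increasing cost, and write $\ell_i=c(p_i)$ for $2\le i\le r$. For $i>r$, put $p_i=p_1$ and $\ell_i=0$. Then $C=\sum_{i\ge2}\ell_i$, and (1) gives
$$d(p_i,p_j)\ge \ell_j\qquad(i<j).\tag{2}$$

Doubling a spanning tree and taking shortcuts gives a cyclic tour of $p_1,\dots,p_i$ of length at most $2T$. Each of its $i$ steps has length at least $\ell_i$. This yields the familiar estimate (compare [1, 8])
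$$\ell_i\le 2T/i\qquad(i\ge2).\tag{3}$$

We also record a situation in which the costs are small.

**Lemma 1** *Let $y_1,\dots,y_e$ be distinct targets such that no $y_i$ with $1<i<e$ is visited before both $y_{i-1}$ and $y_{i+1}$. Then their total cost, omitting the one visited last, is at most $\sum_{i<e}d(y_i,y_{i+1})$.*

**Proof:** The sequence of visiting times has no interior local minimum, so it increases up to some $y_j$ and decreases afterwards. By (1), $c(y_i)\le d(y_i,y_{i+1})$ for $i<j$, and $c(y_i)\le d(y_i,y_{i-1})$ for $i>j$. ■

### 4.1 The General Case

#### 4.1.1 An Upper Bound

Rosenkrantz, Stearns, and Lewis bound $\ell_{k/2+1}+\dots+\ell_k$ by half the length of a closed tour through $p_1,\dots,p_k$. Such a tour may need length $2T$. Our main idea is to apply their charging argument to about $k^{2/3}$ open walks instead. These walks traverse a large part of a connecting tree only once, and their loose ends cause errors that are summable over $k=2,4,8,\dots$.

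We build the connecting tree greedily, as in [6], in the order $p_1,p_2,\dots$. Let $S_1=\{p_1\}$. For $i\ge2$, let $P_i$ be a shortest path in $\Gamma$ from $p_i$ to $S_{i-1}$, and let $S_i=S_{i-1}\cup P_i$. The path $P_i$ meets $S_{i-1}$ only in its last vertex, which we call its *attachment*. Let $h_i\ge0$ be the length of $P_i$. The tree $S_i$ has length $\tau_i=h_2+\dots+h_i\le T$.

**Lemma 2** *For all integers $1\le m\le N$,*
$$\sum_{i=2}^N\ell_i\ \le\ \frac T2\log N-\frac{T-\tau_m}{4}\log m+11\,T .$$

**Proof:** The case $N=1$ is trivial, so assume $N\ge2$.

Let $k$ be even and $2\le\mu\le k$. Start with the $\mu-1$ walks $P_2,\dots,P_\mu$. For $i=\mu+1,\dots,k$, splice a round trip along $P_i$ into a walk that contains its attachment. The resulting $\mu-1$ walks contain $p_1,\dots,p_k$ and have total length $2\tau_k-\tau_\mu$.

For each index $i\le k$, mark one occurrence of $p_i$ on the walks. There are at least $k-\mu+1$ pairs of marks that are consecutive on a walk. Charge each pair to its larger index $j$. By (2), the part of the walk between the two marks has length at least $\ell_j$. No index is charged more than twice. So $2\tau_k-\tau_\mu$ is at least the sum of the $k-\mu+1$ smallest entries of the list
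$$\ell_2,\ell_2,\ell_3,\ell_3,\dots,\ell_k,\ell_k.$$
The $k$ smallest entries are the two copies of $\ell_{k/2+1},\dots,\ell_k$, and by (3) each is at most $4T/k$. Therefore
$$2\sum_{k/2<i\le k}\ell_i\ \le\ 2\tau_k-\tau_\mu+\frac{4(\mu-1)}{k}\,T.\tag{4}$$

Let $J=\lfloor\log N\rfloor$. Add up (4) for $k=2^j$ and $\mu=\mu_j=\lceil2^{2j/3}\rceil$, where $j=1,\dots,J$. The last terms sum to at most $4T\sum_{j\ge1}2^{-j/3}<16T$.

Now consider the coefficient of $h_i$ in $\sum_{j=1}^J(2\tau_{2^j}-\tau_{\mu_j})$, for $2\le i\le2^J$. At most $J-\log i+1$ values of $j$ satisfy $2^j\ge i$. At least $J-\frac32\log i$ values satisfy $\mu_j\ge i$. The coefficient is thus at most
$$2(J-\log i+1)-\left(J-\tfrac32\log i\right)\ \le\ \log N-\tfrac12\log i+2 .$$
By (3), the terms $\ell_i$ with $2^J<i\le N$ sum to at most $2T$. Since $\frac12\log N-\frac14\log i\ge0$ for $i\le N$, we obtain
$$\sum_{i=2}^N\ell_i\ \le\ \sum_{i=2}^Nh_i\left(\tfrac12\log N-\tfrac14\log i\right)+T+8T+2T .$$
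In the sum on the right, the indices $i\le m$ contribute at most $\frac12\tau_m\log N$. The other indices contribute at most $(T-\tau_m)(\frac12\log N-\frac14\log m)$. ■

**Corollary 1** *Let $St(W)$ be the least length of a tree in $\Gamma$ that contains $W$. Then*
$$L_{OffNNA}(s,W,G)\le\left(\tfrac12\log|W|+12\right)St(W).$$

**Proof:** Inequality (3) and Lemma 2 use only (2) and the monotonicity of the $\ell_i$. Both persist when $\Gamma$ is replaced by a shortest tree containing $W$, because distances can only grow. Apply Lemma 2 to that tree with $m=1$ and $N=|W|$. The return to $s$ adds at most $St(W)$. ■

The same proof applies to the greedy algorithm for the on-line Steiner tree problem. Take the first terminal as $p_1$, and let the cost of every other terminal be its distance to the earlier ones. Then (2) holds, so the competitive ratio for $k$ terminals is at most $\frac12\log k+11$. Up to an additive constant, this matches the lower bound $\frac12\log k$ of Imase and Waxman [6] for deterministic algorithms.

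To find the second-order term, we use the negative term of Lemma 2. If a substantial part of $\Gamma$ lies outside $S_m$, that term improves the bound. Otherwise, $\Gamma$ resembles a line near most of its points. On such a graph, OffNNA can pass a target and get far away from it only by visiting many other targets near it. The next lemma makes this precise. Its proof is in the appendix.

**Lemma 3** *Let $n$ be sufficiently large, and suppose that $|W|\le n$ and $T=n$. Put $K=\log\log n$, $m=\lceil\sqrt n\,\rceil$ and $R=T-\tau_m$. Then the targets with cost in $[1,K]$ have total cost $O(n+RK^2\sqrt{\log n})$.*

**Theorem 2** *If $|W|\le n$ and $n\ge16$, then*
$$L_{OffNNA}(s,W,G)\le\left(\tfrac14(\log n-\log\log\log n)+O(1)\right)weight(G).$$

**Proof:** Corollary 1 covers bounded $n$, so assume that $n$ is large. Scale the lengths so that $T=n$, and use the notation of Lemma 3.

The targets with cost below one contribute at most $n$. By (3), a target $p_i$ with cost above $K$ has $i\le N:=\lceil2n/K\rceil$. Since $N\ge m$, Lemma 2 bounds the total cost of these targets by
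$$\frac n2(\log n-\log K)-\frac R8\log n+O(n).$$
Lemma 3 covers the remaining targets. Because $K^2\sqrt{\log n}=o(\log n)$, the term $-\frac R8\log n$ absorbs the part of their cost that depends on $R$. Hence
$$C+T\le\frac T2(\log n-\log\log\log n)+O(T).\qquad■$$

#### 4.1.2 A Lower Bound

Our example is a stem with short branches. Its recursion comes from Hurkens and Woeginger [5], in the tree form of Fritsch [3]: traverse two copies of a block, then go back for a vertex skipped between them. We start the recursion with a long path that has few, geometrically spaced vertices. Such spacing also appears in Pritchard's layers [8]. Here it makes the branches negligible in length while adding few vertices.

**Theorem 3** *Let $k\ge1$, $q=\lceil\log k\rceil$ and $M=2^q$. There is a tree $H_k$ with integer edge lengths and a vertex $s$ such that:*

1. *$H_k$ has $2^k(q+3)-1$ vertices, $2^k-1$ junctions and $2^k+1$ leaves.*
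2. *Its total undirected length is at most $2^k(2M+7)-7$.*
3. *If all vertices are targets, then OffNNA started at $s$ meets no ties and has $C\ge k2^kM$.*

**Proof (by example):** Let $\lambda_0=2M$ and $\lambda_a=2\lambda_{a-1}+2a$. By induction,
$$2^{a+1}M\le\lambda_a=2^a(2M+4)-2a-4 .$$
We define a *block of rank $a$ at position $u$*, together with its *center*.

- A block of rank $0$ has stem vertices at the points $u$ and $u+2^j$, $0\le j\le q$, of the real line. Its center is $u+M$.
- A block of rank $a\ge1$ consists of a block of rank $a-1$ at $u$, a block of rank $a-1$ at $u'=u+\lambda_{a-1}+2a$, and a new leaf joined to the stem vertex $u'$ by an edge of length $3$. This leaf is the center, and we assign it the position $u'$.

In both cases the center has position $u+\lambda_a/2+a$. The tree $H_k$ is the block of rank $k$ at position $s=0$, with consecutive stem vertices joined by edges whose lengths are their distances on the line. Property 1 follows by counting. Property 2 holds because the total length is at most $\lambda_k+3(2^k-1)$.

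For Property 3, we prove the following claim by induction on $a$.

*Claim.* Suppose that OffNNA is at the first stem vertex $u$ of a block of rank $a$ and has visited no other vertex of the block. Suppose also that every unvisited vertex outside the block either

- (L) has position at most $u$ and distance at least $3$ from $u$, or
- (R) has position at least $u+\lambda_a+2a+2$.

Then OffNNA next visits the rest of the block without ties, ends at its center, and travels at least $a2^aM$ in doing so.

Let $a=0$. From $u$, the unique nearest unvisited vertex is $u+1$. From $u+2^j$ with $j<q$, the next stem vertex is at distance $2^j$. The vertices of type (L) are at distance at least $2^j+3$, and all other unvisited vertices lie beyond the next stem vertex. This proves the base case.

Let $a\ge1$, and put $D=\lambda_{a-1}/2+a-1$. The first sub-block satisfies the hypothesis, because $u'=u+\lambda_{a-1}+2(a-1)+2$. So OffNNA visits it and ends at its center, which has position $u+D$. Measured from the stem point $u+D$, the vertex $u'$ is at distance $D+2$, and the vertices of type (L) are at distance at least $D+3$. The paths to all other unvisited vertices pass through $u'$. So OffNNA moves to $u'$.

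The second sub-block now satisfies the hypothesis, with the new leaf as an additional vertex of type (L). OffNNA visits this sub-block and ends at its center, which has position $u'+D$. Measured from the stem point $u'+D$, the new leaf is at distance $D+3$. The original vertices of type (L) are farther away. Those of type (R) are at distance at least
$$\lambda_{a-1}+2a+2-D=D+4 .$$
So OffNNA moves to the new leaf.

The two connecting moves have total length at least $2D+5\ge\lambda_{a-1}\ge2^aM$. Adding the two sub-blocks gives at least $2(a-1)2^{a-1}M+2^aM=a2^aM$. This proves the claim, and the case $a=k$ is Property 3. ■

### 4.2 Special Cases

#### 4.2.1 Graphs with Few Junctions

Here we replace the number of targets by the number of junctions. The reason this is possible is that Lemma 1 applies along every unbranched path.

**Theorem 4** *If $G$ has at most $b$ junctions, then*
$$C\le3T+\sum_{i=2}^{b+1}\ell_i.\tag{5}$$
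*Consequently, $L_{OffNNA}(s,W,G)\le(\frac14\log(b+1)+\frac{15}2)\,weight(G)$.*

**Proof:** Call $s$ and the junctions *hubs*. Cutting $\Gamma$ at the hubs partitions its edges into *threads*. A thread starts at a hub, continues through non-hub vertices of degree two, and ends at a leaf or at a hub, possibly the same one.

List the non-hub targets of a thread in their order along it. To reach an interior member of this list from $s$, the tour must pass through one of its two neighbors in the list. So Lemma 1 applies. Call the member visited last the *representative* of the thread. The other members have total cost at most the length of the thread. Summed over all threads, this is at most $T$.

Assign each representative to a hub at an end of its thread. Assign each hub that is a target to itself. Let $z_1,\dots,z_e$ be the targets assigned to a hub $v$, in visiting order. By (1),
$$\sum_{i<e}c(z_i)\le\sum_{i<e}\bigl(d(z_i,v)+d(v,z_{i+1})\bigr)\le2\sum_{i\le e}d(z_i,v).$$
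Each thread has at most one representative, so the sum over all hubs is at most $2T$.

At most one target per hub is left, and $p_1=x_r$ is among them. Their total cost is at most $\ell_2+\dots+\ell_{b+1}$, which proves (5). Lemma 2 with $m=1$ now gives $C+T\le\frac T2\log(b+1)+15T$. ■

#### 4.2.2 Graphs with Edge Lengths One

With edge lengths one, a graph with many junctions must have considerable length outside $S_m$. Lemma 2 penalizes that length.

**Theorem 5** *If $G$ has edge lengths one and at most $n$ vertices, where $n\ge16$, then*
$$L_{OffNNA}(s,W,G)\le\left(\tfrac14(\log n-\log\log n)+O(1)\right)weight(G).$$

**Proof:** If $T\ge2n$, then $St(W)\le T/2$. Corollary 1 bounds the tour by $(\frac14\log n+6)T$, which suffices because $\log\log n\le\frac12\log n$.

Now let $T<2n$. Put $m=\lceil\sqrt n\,\rceil$ and $R=T-\tau_m$, so that exactly $R$ edges of $\Gamma$ lie outside $S_m$. Every junction is an endpoint of one of these edges or the attachment of one of $P_2,\dots,P_m$. There are thus at most $m-1+2R$ junctions. By (5) and Lemma 2,
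$$C\le\frac T2\log(m+2R)-\frac R8\log n+14T .$$
Put $y=(m+2R)(\log n)/n$. Then $\log(m+2R)=\log n-\log\log n+\log y$. Using $\log y\le4+y/16$ and $T<2n$, we get
$$\frac T2\log y\ \le\ 2T+\frac{m\log n}{32n}\,T+\frac R8\log n .$$
The terms containing $R$ cancel, and $C\le\frac T2(\log n-\log\log n)+O(T)$. ■

## 5 The Complexity of OnNNA

We now combine the off-line bounds with Theorem 1. We then show that the leading term does not depend on unfavorable tie-breaking.

All lower bounds use the same calculation. Let $k$ and $M\ge k$ be as in Theorem 3. If $T\le2^k(2M+8)$ and an OnNNA tour has overhead at least $k2^kM$, then its length is at least
$$\left(1+\frac{kM}{4M+16}\right)weight(G)=\left(1+\frac k4-\frac{k}{M+4}\right)weight(G)\ \ge\ \frac k4\,weight(G).\tag{6}$$

**Theorem 6** *For $n\ge16$,*
$$\rho(n)=\tfrac14(\log n-\log\log\log n)\pm O(1),\qquad \rho_1(n)=\tfrac14(\log n-\log\log n)\pm O(1).$$
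*Both lower bounds hold on trees of maximum degree three. In addition, every graph satisfies the explicit bound $L_{OnNNA}(s,G)\le(\frac14\log|V|+7)\,weight(G)$.*

**Proof:** The upper bounds follow from Theorem 1(a) together with Theorem 2, Theorem 5 and Corollary 1, respectively.

For the lower bounds, we may assume that $n$ is large. Let $G_k$ be obtained from $H_k$ by attaching a new edge of length one to every leaf. It has $2^k(q+4)$ vertices, and $T\le2^k(2M+8)-6$. Take the vertices of $H_k$ as targets. None of them is a leaf of $G_k$, so Theorems 1(b) and 3 give an OnNNA tour with overhead at least $k2^kM$. By (6), the ratio is at least $k/4$. For
$$k=\lfloor\log n-\log(\log\log n+5)\rfloor,$$
the tree $G_k$ has at most $n$ vertices. This proves the lower bound on $\rho(n)$.

Now subdivide $G_k$ into edges of length one, keeping the same targets. The same argument gives a ratio of at least $k/4$. The number of vertices is $T+1\le2^k(4k+8)$. This is at most $n$ for
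$$k=\lfloor\log n-\log(4\log n+8)\rfloor,$$
which proves the lower bound on $\rho_1(n)$. ■

**Theorem 7** *Over all graphs with at most $b$ junctions, the supremum of $L_{OnNNA}(s,G)/weight(G)$ lies between $\frac14\lfloor\log(b+1)\rfloor$ and $\frac14\log(b+1)+\frac{17}2$.*

**Proof:** The upper bound follows from Theorems 1(a) and 4. The lower bound is trivial for $b=0$. Otherwise, use $G_k$ with $k=\lfloor\log(b+1)\rfloor$, which has $2^k-1$ junctions. ■

For the last result, assume that each vertex presents its outgoing edges in a list, whose order is part of the instance. A *tie-breaking rule* makes the choices that Definition 2 leaves open. It may use random bits, everything observed so far, and even the lengths of the unexplored edges that leave visited vertices.

**Theorem 8** *For every tie-breaking rule and every sufficiently large $n$, there is an instance on a tree $G$ with at most $n$ vertices on which, with probability at least $1-1/n$, OnNNA travels at least $(\frac14\log n-O(\log\log n))\,weight(G)$.*

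**Proof:** Put $g=\lceil2\log n\rceil+1$ and
$$k=\left\lfloor\log n-\log\bigl((2\log n+3)(\log\log n+4)\bigr)\right\rfloor.$$
Root $H_k$ at $s$. Replace each vertex $v$ by a path $Q_v$ of $g$ edges of equal length. Attach the edge from the parent of $v$ to the top of $Q_v$, and the edges to its children to the bottom. Choose the new edges so short that their total length is below one. The resulting tree $G$ has at most $n$ vertices and $T\le2^k(2M+8)$. For $x\in Q_u$ and $y\in Q_v$,
$$d_{H_k}(u,v)\le d(x,y)<d_{H_k}(u,v)+1 .\tag{7}$$

Start the robot at the top of $Q_s$, and order all edge lists independently and uniformly at random. Consider its first entry into a path $Q_v$ with $v\ne s$. At each inner vertex that it reaches for the first time, it sees two unexplored edges of equal length. Conditioned on the past, it continues downward with probability $\frac12$. Once it turns upward, the remaining unexplored edges force it back to the parent's path within the same phase.

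It therefore reaches the bottom of $Q_v$ during this first entry with probability at most $2^{-(g-1)}\le n^{-2}$. With probability at least $1-1/n$, this happens for no $v\ne s$. Assume this event. Then each first entry explores both edges between $Q_v$ and the parent's path, and leaves the bottom of $Q_v$ open.

Let $x_1,x_2,\dots$ be the OffNNA order on $H_k$. We show by induction that, for each $t$, a phase begins in $Q_{x_t}$ at a time when

- the paths $Q_{x_j}$ with $j<t$ contain no open vertex, and
- the paths $Q_{x_j}$ with $j>t$ have been entered at most once.

This holds initially for $t=1$. Suppose that it holds for $t$. If $t>1$, then the parent of $x_t$ precedes $x_t$ in the order, so both edges between their paths are explored. Hence a phase that begins in $Q_{x_t}$ stays there, apart from first entries into the paths of children. By (7), the following phases also begin in $Q_{x_t}$, until it has no open vertex.

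At that time, every later path still has an open vertex. The tree $H_k$ has integer distances, and OffNNA meets no ties on it. So by (7), every nearest open vertex lies in $Q_{x_{t+1}}$. The move there passes through no later path. This completes the induction.

By (7) and Theorem 3, the overhead is at least $k2^kM$, and (6) applies. By averaging, some fixed ordering of the lists gives this outcome with probability at least $1-1/n$ over the random bits of the rule. ■

## 6 Conclusion

We have determined the worst-case ratio of the on-line nearest neighbor algorithm up to an additive constant. It is $\frac14(\log n-\log\log\log n)$ for arbitrary edge lengths and $\frac14(\log n-\log\log n)$ for edge lengths one. In both cases, trees are as hard as arbitrary graphs.

The two second-order terms have a common cause. In a bad example, the branches must be shorter than the gaps between them by a factor of about $\log n$. Leading the robot across such a gap takes about $\log n$ vertices if edges have length one, and about $\log\log n$ vertices if their lengths may double.

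Theorem 8 shows that no tie-breaking rule changes the leading term on weighted graphs. It does not determine the second-order term for a given rule, and it does not cover edge lengths one. The latter case is the analogue for OnNNA of a question of Pritchard [8] about random tie-breaking.

## Appendix: Proof of Lemma 3

**Lemma 3** *Let $n$ be sufficiently large, and suppose that $|W|\le n$ and $T=n$. Put $K=\log\log n$, $m=\lceil\sqrt n\,\rceil$ and $R=T-\tau_m$. Then the targets with cost in $[1,K]$ have total cost $O(n+RK^2\sqrt{\log n})$.*

**Proof:** Put
$$\eta=\frac1{\sqrt{\log n}},\qquad \kappa=\log\frac1{12\eta}=\frac K2-\log12 .$$
For large $n$ we have $K>6$, $\eta\le\frac14$ and $\kappa\ge K/4$. Call a target *medium* if its cost lies in $[1,K]$. By (1), any two medium targets are at distance at least one.

We regard $\Gamma$ as a metric space that includes the interior points of its edges. Since $\Gamma$ is connected, every open ball of radius $\eta$ contains edge segments of total length at least $\eta$.

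*Separated paths.* For each $2\le i\le m$ with $h_i>7$, let $F_i$ be the closed subpath of $P_i$ that remains after removing a segment of length $7$ at its attachment. Each $F_i$ is a shortest path. Because $P_i$ is a shortest path to $S_{i-1}$, all points of $F_i$ are at distance at least $7$ from $S_{i-1}$. So different paths $F_i$ are at distance at least $7$ from each other. Let $F$ be their union. The length of $\Gamma\setminus F$ is at most $R':=R+7m$.

Cut each $F_i$ into consecutive closed *arcs* of length $K$, allowing the last arc to be shorter. There are at most $n/K+m$ arcs. Any point of $\Gamma$ is within distance $3$ of at most two arcs. Indeed, such arcs are within distance $6$ of each other, so they lie on the same $F_i$, where non-consecutive arcs are at distance at least $K>6$.

An arc is *bad* if its closed $3$-neighborhood contains $s$ or contains length at least $\eta$ of $\Gamma\setminus F$. Otherwise it is *good*. By the previous paragraph, at most $2+2R'/\eta$ arcs are bad.

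*Exceptional targets.* We set aside three kinds of medium targets.

1. *Targets at distance more than $\eta$ from $F$.* Their open $\eta$-balls are disjoint and avoid $F$. So there are at most $R'/\eta$ of them, with total cost at most $KR'/\eta$.

2. *Targets of bad arcs.* For each medium target $y$ not of the first kind, choose a *foot* $\pi(y)\in F$ with $d(y,\pi(y))\le\eta$. Assign $y$ to one arc that contains its foot. Feet of different targets are at distance at least $1-2\eta\ge\frac12$, so an arc receives at most $2K+1$ targets. The targets of bad arcs thus have total cost at most $(2+2R'/\eta)(2K+1)K$.

3. *Crowded targets.* A medium target is *crowded* if the open ball of radius $\frac12$ around it contains at least $\kappa$ targets. These balls are disjoint. So there are at most $n/\kappa$ crowded targets, with total cost at most $Kn/\kappa\le4n$.

*The remaining targets.* Fix a good arc $A\subseteq F_i$, and list its uncrowded targets in the order of their feet. We show that this list satisfies the hypothesis of Lemma 1. Suppose, to the contrary, that $y^-,y,y^+$ are consecutive in the list and that $y$ is visited before both $y^-$ and $y^+$.

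First, we show that the tour passes within $3\eta$ of $y^-$ or $y^+$ on its way from $s$ to $y$. The point $s$ is at distance more than $3$ from $A$, and $y$ is within $\eta$ of $A$. Let $\gamma$ be the final part of the walk from $s$ to $y$, starting when it is at distance exactly $2$ from $A$ for the last time. Then $\gamma$ stays within distance $2$ of $A$.

Every point of $\gamma$ is within $\eta$ of $F$. Otherwise, its open $\eta$-ball would place length at least $\eta$ of $\Gamma\setminus F$ in the $3$-neighborhood of the good arc $A$. Since the other paths $F_j$ are at distance at least $7$ from $A$, every point of $\gamma$ is in fact within $\eta$ of $F_i$.

Let $I\subseteq A$ be the subpath between $\pi(y^-)$ and $\pi(y^+)$, and let $I'$ be the closure of $F_i\setminus I$. The closed $\eta$-neighborhoods of $I$ and $I'$ cover $\gamma$. The first contains the last point of $\gamma$, and the second contains its first point. Since $\gamma$ is connected, some point $z$ of $\gamma$ is within $\eta$ of both a point of $I$ and a point of $I'$.

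The part of $F_i$ between these two points has length at most $2\eta$, because $F_i$ is a shortest path. It contains an end $\pi(w)$ of $I$, where $w\in\{y^-,y^+\}$. So $\pi(w)$ is within $\eta$ of one of the two points, and $d(z,w)\le3\eta$.

Second, we show that $w$ is crowded. The point $z$ lies on a move from $x_{t-1}$ to $x_t$, where $y=x_{t+e}$ for some $e\ge0$. The target $w$ is unvisited during this move, so (1) gives
$$d(x_{t-1},z)+d(z,x_t)=c(x_{t-1})\le d(x_{t-1},w)\le d(x_{t-1},z)+3\eta .$$
Hence $d(z,x_t)\le3\eta$ and $d(x_t,w)\le6\eta$. As long as $w$ is unvisited, each move at most doubles the distance to $w$:
$$d(x_{j+1},w)\le c(x_j)+d(x_j,w)\le2\,d(x_j,w).$$
Therefore $d(x_{t+j},w)\le6\eta\,2^j$ for $0\le j\le e$. Since $d(y,w)\ge1$, we have $e\ge\log\frac1{6\eta}=\kappa+1$. The $\lceil\kappa\rceil$ targets $x_{t+j}$ with $0\le j<\kappa$ are all at distance less than $\frac12$ from $w$. So $w$ is crowded, a contradiction.

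Lemma 1 thus applies to the list. The distances between its consecutive members sum to at most $K+2\eta\cdot2K\le2K$, and the member visited last costs at most $K$. Each good arc therefore contributes at most $3K$, and all good arcs together contribute at most $3n+3mK$.

Adding the exceptional targets, the total cost of the medium targets is
$$O\!\left(n+(R+m)K^2/\eta\right)=O\!\left(n+RK^2\sqrt{\log n}\right),$$
because $mK^2/\eta=o(n)$. ■
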